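# Nonparametric identity testing of transition laws without mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking a model of a stochastic system against one recorded trajectory is a basic task in time-series analysis and model-based control. With independent data, a smooth model can be tested at a faster rate than it can be estimated. We determine how much of this advantage survives when the covariates depend arbitrarily on the past. Let $a$ and $b$ be the ratios of dimension to Hölder smoothness for the covariate and the response. Up to logarithmic factors, the minimax squared separation after $T$ steps is $T^{-4/(4+a+\max\{a,b\})}$. Continuous-state Markov chains can therefore be tested at the independent-data rate without mixing, stationarity or reversibility. For controlled chains this is impossible: a single continuous action, chosen by a known policy, makes the rate polynomially slower.

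## 1 Introduction

Goodness-of-fit testing asks whether data were generated by a given model. From $T$ independent samples of an $s$-smooth density on $[0,1]^n$, one can detect a squared $L^2$ discrepancy of order $T^{-4s/(4s+n)}$ (Ingster, 1987; Arias-Castro et al., 2018). This is polynomially smaller than the estimation error $T^{-2s/(2s+n)}$. Models of dynamics, however, are usually checked on a single trajectory, which may mix slowly or be steered by a controller that reacts to earlier observations.

For finite Markov chains, Daskalakis et al. (2018) initiated the finite-sample study of this problem. Cherapanamjeri and Bartlett (2019) removed the dependence on hitting times for symmetric chains and asked what is possible for richer sequential models. On continuous spaces, transition densities can be *estimated* without mixing (Sart, 2014). To our knowledge, it has remained open whether they can be *tested* any faster than that.

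**Contribution.** We determine the minimax exponent. Suppose the model error has smoothness $s$ in a $d$-dimensional covariate and smoothness $s'$ in a $d'$-dimensional response, and put $a=d/s$ and $b=d'/s'$. The table gives the exponent $\beta$ in the rate $T^{-\beta}$. The outer columns are the classical exponents, and the last two rows take $s=s'$.

| Model | Testing, independent data | Testing, no mixing (this paper) | Estimation |
|---|---|---|---|
| General | $\frac{4}{4+a+b}$ | $\frac{4}{4+a+\max\{a,b\}}$ | $\frac{2}{2+a+b}$ |
| Markov chain on $[0,1]^n$ | $\frac{2s}{2s+n}$ | $\frac{2s}{2s+n}$ | $\frac{2s}{2s+2n}$ |
| With actions in $[0,1]^u$ | $\frac{4s}{4s+2n+u}$ | $\frac{2s}{2s+n+u}$ | $\frac{2s}{2s+2n+u}$ |

Dependence thus leaves the exponent unchanged exactly when $a\le b$. Our test needs no knowledge of how the covariates were generated, and only an upper bound on the smoothness.

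**Related work.** Kernel-based specification tests for transition densities have been analyzed under stationarity and mixing (Hong and Li, 2005; Aït-Sahalia et al., 2009). Finite-state testers, including those of Wolfer and Kontorovich (2020) and Fried and Wolfer (2022), do not extend by binning, because a binned trajectory is not Markov. Under adaptive sampling, tests can be built from regression confidence bounds (Massiani et al., 2025), but their guarantees are then governed by the estimation error.

Our statistic correlates each residual with a forecast made from earlier residuals. This form appears in testing by betting (Shekhar and Ramdas, 2024) and in martingale U-statistics for independent data (Chatterjee and Ramdas, 2025; Li et al., 2026). The forecaster is that of Vovk (2001) and Azoury and Warmuth (2001). Our new step is to control the bias caused by feedback. For the lower bound, the closest work is Lattimore (2023), who uses covariates adapted to past noise to prove lower bounds for confidence sets.

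## 2 Background and problem formulation

**Notation.** Covariates lie in $[0,1]^d$, with $d\ge1$. Responses lie in a space $\mathcal Y$ with uniform probability measure $\nu$. Either $\mathcal Y=[0,1]^{d'}$, or $\mathcal Y=\{0,1\}$, in which case we set $d'=b=0$. For functions on $\mathcal Y$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. For vectors, $\|v\|_V^2=v^\top Vv$. The Hölder ball $\mathcal C^s(L)$ is defined in Appendix A. Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $d,d',s,s',L,B,\ell,\kappa,\delta$.

**Testing along a trajectory.** We observe $(X_t,Y_t)_{t\le T}$, with $T\ge3$. For some filtration $(\mathcal F_t)$, the covariate $X_t$ is $\mathcal F_{t-1}$-measurable. The response $Y_t$ is $\mathcal F_t$-measurable and has density $p(X_t,\cdot)$ given $\mathcal F_{t-1}$. We call the rule generating the covariates the *design*. It may be randomized, unknown to the tester, and dependent on $p$. Taking $X_t=Y_{t-1}$ gives a Markov chain, and $X_t=(Y_{t-1},A_t)$ gives a controlled chain with actions $A_t$.

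Given a reference conditional density $q$, we test whether $p=q$. We assume $p,q\le B$ for a known $B\ge2$, and that the error $f=p-q$ satisfies:

- **A1.** $f(\cdot,y)\in\mathcal C^s(L)$ for every $y$.
- **A2.** $f(x,\cdot)\in\mathcal C^{s'}(L)$ for every $x$. This is void for binary responses.

The reference itself need not be smooth.

No test can see an error in a region that is never visited. As in Sart (2014), we therefore measure the error along the trajectory:
$$\Delta_T=\frac1T\sum_{t=1}^T\|f(X_t,\cdot)\|^2 .$$
The risk of a test $\Psi\in\{0,1\}$ at separation $\varepsilon$ is
$$\mathrm{Risk}(\Psi,\varepsilon)=\sup\mathbb P_q(\Psi=1)+\sup\mathbb P_p(\Psi=0,\ \Delta_T\ge\varepsilon).$$
Both suprema range over the designs under consideration, and the second also ranges over all admissible $p$. The *minimax separation* is the worst case over $q$ of the infimum of those $\varepsilon$ at which some test has risk at most $1/2$.

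## 3 Main result

Let $\mathcal W\subset L^2(\nu)$ be a $D$-dimensional space of bounded functions whose orthogonal projection $\Pi$ satisfies $\|\Pi v\|_\infty\le\kappa\|v\|_\infty$. Define the residual $Z_t\in\mathcal W$ by
$$\langle Z_t,v\rangle=v(Y_t)-\int v(y)\,q(X_t,y)\,\nu(dy),\qquad v\in\mathcal W .$$

Partition $[0,1]^d$ into $k=K^d$ cubic cells of side $h=1/K$. Write $I(x)$ for the cell containing $x$, and $x_I$ for the centre of cell $I$. Fix a degree $\ell\ge0$ and let $m=\binom{\ell+d}{d}$. The feature vector $\phi(x)\in\mathbb R^{km}$ has one block per cell. Block $I(x)$ has entries
$$m^{-1/2}\big((x-x_{I(x)})/h\big)^\alpha,\qquad|\alpha|\le\ell,$$
and all other blocks vanish. In particular, $\phi(x)$ has Euclidean norm at most one.

Put $\phi_t=\phi(X_t)$ and $V_t=\mathrm{Id}+\sum_{i\le t}\phi_i\phi_i^\top$. The *forecast* of a sequence $(z_t)$ in $\mathcal W$ is
$$\hat z_t=\sum_{i<t}\big(\phi_t^\top V_t^{-1}\phi_i\big)\,z_i. \tag{1}$$
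Our statistic is
$$U=\sum_{t=1}^T\langle\hat Z_t,Z_t\rangle .$$

**Theorem 3.1 (Detection under arbitrary designs).** *Let $K\le T^2$ and $\Lambda=m\log(1+T)$. The following hold for every design.*

*(i) If $p=q$, then $\mathbb EU=0$ and $\mathbb EU^2\le B^2kD\Lambda$.*

*(ii) If A1 holds with $s\le\ell+1$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$U\ge\frac12\sum_{t=1}^T\|\Pi f(X_t,\cdot)\|^2-C\Big(Th^{2s}+k\log^2T+\sqrt{kD\log T}\Big). \tag{2}$$

The forecaster fits of order $kD$ parameters, so an argument through its regret would put $kD$ in (2). At the signal level we seek, the forecasts can be mostly noise, and the design can choose $X_t$ to make that noise point against the signal.

Within one cell, however, the signal lies close to a fixed subspace of $\mathcal W$ of dimension at most $m$. The remainder is indexed by the $d$-dimensional variable $x$. The design can therefore exploit only a small part of the noise, at a cost of $O(\log^2T)$ per cell, independently of $D$. Lemma B.3 makes this precise, and Appendix C contains the proofs of the theorems.

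## 4 Applications to minimax testing

### 4.1 A test that adapts to smoothness

Let $\mathcal W_{K'}$ consist of the piecewise polynomials of degree at most $\ell$ on the partition of $[0,1]^{d'}$ into cubes of side $1/K'$. For binary responses, let it consist of all functions on $\{0,1\}$. Compute the statistic $U_{K,K'}$ for each pair of powers of two in $[1,T^2]$, and let $M=O(\log^2T)$ be the number of pairs. The test $\Psi_T$ rejects if, for some pair,
$$U_{K,K'}>B\sqrt{MkD\Lambda/\delta}. \tag{3}$$

**Theorem 4.1 (Upper bound).** *For every $q$ and every design, $\mathbb P_q(\Psi_T=1)\le\delta$. If A1 and A2 hold with $s,s'\le\ell+1$, then*
$$\mathbb P_p\big(\Psi_T=0,\ \Delta_T\ge C\varepsilon_T\big)\le\delta,\qquad\text{where}\quad\varepsilon_T=\Big(\frac{\log^2T}{T}\Big)^{\frac{4}{4+a+\max\{a,b\}}}.$$

### 4.2 Matching lower bounds

Fix an integer $0\le j\le\min\{d,d'\}$ and let $Y_0$ be uniform. Consider designs of the form
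$$X_t=(Y_{t-1,1},\dots,Y_{t-1,j},A_t),\qquad A_t\in[0,1]^{d-j}. \tag{4}$$
These include Markov chains ($j=d=d'$), controlled chains ($j=d'<d$) and adaptive experiments ($j=0$).

**Theorem 4.2 (Lower bounds).** *Let $q\equiv1$ and $\delta\in(0,1)$. There is $c>0$ such that the following hold for all sufficiently large $T$. Each concerns a single design, known to the tester.*

*(i) If $d'\ge1$ and the $A_t$ are independent and uniform, every test has risk at least $1-\delta$ at separation $cT^{-4/(4+a+b)}$.*

*(ii) If $j<d$, there is a history-dependent policy, not depending on $p$, under which every test has risk at least $1-\delta$ at separation $cT^{-2/(2+a)}$.*

Part (i) adapts Ingster's argument to a trajectory. In part (ii), the policy always moves to a zero of the posterior mean of the error. The mixture of alternatives then has *exactly* the null law, although the true error at the visited points remains large on average.

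**Corollary 4.3 (Minimax separation).** *Let $\beta=4/(4+a+\max\{a,b\})$. For large $T$, the minimax separation over all designs lies between $cT^{-\beta}$ and $C(\log^2T/T)^\beta$. If $s=s'$, the same bounds hold*

- *with $\beta=2s/(2s+n)$, over Markov chains on $[0,1]^n$ with arbitrary initial law;*
- *with $\beta=2s/(2s+n+u)$, over controlled chains on $[0,1]^n$ with actions in $[0,1]^u$, $u\ge1$, and arbitrary policies.*

## 5 Discussion

We have found the exponent of nonparametric identity testing under arbitrary predictable covariates. It reflects two costs. Random fluctuation costs the square root of the number of fitted parameters, as it does for independent data. Feedback costs the number of covariate cells. For Markov chains with $s=s'$ the two costs balance. For binary responses feedback dominates, and testing has the same exponent as estimation.

Our upper and lower bounds differ by a factor $(\log T)^{2\beta}$, which we have not removed. We also treat the error probability as fixed and the densities as bounded. Finally, Theorem 4.2(ii) uses a policy with memory, so it does not determine the rate for uncontrolled chains with $s<s'$.

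## A Further background

### A.1 Definitions

**Definition 1 (Hölder ball).** Let $s,L>0$ and $\ell_s=\lceil s\rceil-1$. A function on a unit cube belongs to $\mathcal C^s(L)$ if its partial derivatives of orders $0,\dots,\ell_s$ are bounded by $L$, and those of order $\ell_s$ are $(s-\ell_s)$-Hölder with constant $L$ for the distance $|x-x'|_\infty$.

**Definition 2 (Local coordinates).** For a point $x$, let $\tilde x\in[0,1]^d$ be its position after its cell is rescaled to the unit cube. The *core* of a cell is the set where $\tilde x\in[1/4,3/4]^d$. We fix a smooth function $\chi:[0,1]^d\to[0,1]$, compactly supported in the open cube and equal to one on $[1/4,3/4]^d$.

### A.2 Existing results

The first result is the finite-dimensional case of Oliveira (2026, Theorem 3.1). This case goes back to de la Peña et al. (2009) and Abbasi-Yadkori et al. (2011).

**Lemma A.1 (Self-normalized bound).** *Let $(\zeta_t)$ be adapted random vectors and $(\Sigma_t)$ predictable positive-semidefinite matrices, with $\mathbb E[e^{w^\top\zeta_t}\mid\mathcal F_{t-1}]\le e^{w^\top\Sigma_tw/2}$ for all $w$. Put $H_t=\mathrm{Id}+\sum_{i\le t}\Sigma_i$. With probability at least $1-\delta$, for all $t$,*
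$$\Big\|\sum_{i\le t}\zeta_i\Big\|_{H_t^{-1}}^2\le\log\det H_t+2\log(1/\delta).$$

**Lemma A.2 (Dubins and Savage, 1965).** *Let $(N_t)$ be a square-integrable martingale with $N_0=0$ and predictable quadratic variation $\langle N\rangle_t$. For $x,y>0$,*
$$\mathbb P\big(\exists t:\ N_t\ge x+y\langle N\rangle_t\big)\le(1+xy)^{-1}.$$

**Standard facts.** Data processing for relative entropy gives, for every event $E$,
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2. \tag{5}$$

We also use the usual scaling of bump functions. Suppose a function equals $\eta F_I(\tilde x)$ on each cell $I$ of side $1/K$. Suppose the $F_I$ are smooth and compactly supported in the open cube, with derivatives up to order $\lceil s\rceil$ bounded by a fixed constant. Then the function belongs to $\mathcal C^s(L)$ whenever $0<\eta\le c_1K^{-s}$, for a constant $c_1>0$ independent of $K$.

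## B Auxiliary results

Sums over $t$ run from $1$ to $T$. Put
$$g(x)=\Pi f(x,\cdot),\qquad g_t=g(X_t),\qquad\xi_t=Z_t-g_t,\qquad S=\sum_t\|g_t\|^2 .$$
For $v\in\mathcal W$, we have $\langle\xi_t,v\rangle=v(Y_t)-\mathbb E[v(Y_t)\mid\mathcal F_{t-1}]$. Thus the $\xi_t$ are bounded martingale differences, and $|\langle\xi_t,v\rangle|\le2\|v\|_\infty$. The bound $p\le B$ and Hoeffding's lemma give
$$\mathbb E[\langle\xi_t,v\rangle^2\mid\mathcal F_{t-1}]\le B\|v\|^2,\qquad\mathbb E[e^{\langle\xi_t,v\rangle}\mid\mathcal F_{t-1}]\le e^{\|v\|_\infty^2/2}. \tag{6}$$
Both bounds also hold for $\mathcal F_{t-1}$-measurable $v$.

The matrix $V_t$ is block diagonal, so the forecast (1) only involves earlier visits to the current cell. Its eigenvalues lie in $[1,1+T]$, so each block has log-determinant at most $\Lambda$. Let $\gamma_t=\phi_t^\top V_t^{-1}\phi_t$, which is predictable. Since $1-\gamma_t=\det V_{t-1}/\det V_t$,
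$$\sum_t\gamma_t\le\log\det V_T\le k\Lambda. \tag{7}$$

The next lemma is a vector form of computations by Lai and Wei (1982), Vovk (2001), and Azoury and Warmuth (2001).

**Lemma B.1 (Forecast bounds).** *Let $(z_t)$ be a sequence in $\mathcal W$.*

*(i) For every linear map $\Theta:\mathbb R^{km}\to\mathcal W$,*
$$\sum_t\|z_t-\hat z_t\|^2\le\sum_t\|z_t-\Theta\phi_t\|^2+\|\Theta\|_{\mathrm{HS}}^2+k\Lambda\max_t\|z_t\|^2 .$$

*(ii) If the $z_t$ are bounded martingale differences with $\mathbb E[\|z_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$, then $\mathbb E\sum_t\|\hat z_t\|^2\le\sigma^2k\Lambda$.*

*Proof.* First let the $z_t$ be scalars. Put $w_t=\sum_{i\le t}z_i\phi_i$ and $Q_t=\|w_t\|^2_{V_t^{-1}}$. Expanding the square gives
$$Q_t=\|w_{t-1}\|^2_{V_t^{-1}}+2z_t\hat z_t+\gamma_tz_t^2 .$$
The Sherman–Morrison formula gives
$$Q_{t-1}=\|w_{t-1}\|^2_{V_t^{-1}}+\frac{\hat z_t^2}{1-\gamma_t}.$$
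Hence $Q_t-Q_{t-1}+\hat z_t^2\le2z_t\hat z_t+\gamma_tz_t^2$. Sum this over time and over orthonormal coordinates of $\mathcal W$. Writing $Q_T\ge0$ for the total over coordinates, we obtain
$$Q_T+\sum_t\|\hat z_t\|^2\le2\sum_t\langle z_t,\hat z_t\rangle+\sum_t\gamma_t\|z_t\|^2. \tag{8}$$

For (ii), take expectations in (8). The inner products have mean zero because $\hat z_t$ is predictable, and (7) bounds the last sum.

For (i), rearrange (8) as
$$\sum_t\|z_t-\hat z_t\|^2\le\sum_t\|z_t\|^2-Q_T+\sum_t\gamma_t\|z_t\|^2 .$$
The quantity $\sum_t\|z_t\|^2-Q_T$ is the minimum over $\Theta$ of $\sum_t\|z_t-\Theta\phi_t\|^2+\|\Theta\|^2_{\mathrm{HS}}$. Now apply (7). ∎

**Lemma B.2 (Local expansion).** *Assume A1 with $s\le\ell+1$, and let $\bar s=\min\{s,1\}$. There are a deterministic linear map $\Theta$ with $\|\Theta\|^2_{\mathrm{HS}}\le km^2L^2$ and a number $\rho=Ch^s$ such that $r(x)=g(x)-\Theta\phi(x)$ satisfies*
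$$\|r(x)\|_\infty\le\rho,\qquad\|r(x)-r(x')\|_\infty\le\rho\,\big(|x-x'|_\infty/h\big)^{\bar s}$$
*for all $x,x'$ in a common cell.*

*Proof.* For $|\alpha|\le\ell_s$, let column $(I,\alpha)$ of $\Theta$ be
$$\sqrt m\,h^{|\alpha|}\,\Pi\,\partial_x^\alpha f(x_I,\cdot)/\alpha!,$$
and let the other columns be zero. Each of the $km$ columns has norm at most $\sqrt mL$.

With this choice, $r(x)=\Pi e(x,\cdot)$, where $e(\cdot,y)$ is the Taylor remainder of $f(\cdot,y)$ at the centre of the cell. Taylor's theorem gives $|e|\le Ch^s$. If $s\le1$, then $|e(x,y)-e(x',y)|\le L|x-x'|_\infty^s$. If $s>1$, Taylor's theorem applied to the first derivatives gives $|\nabla_xe|\le Ch^{s-1}$ on the cell. Finally, applying $\Pi$ multiplies supremum norms by at most $\kappa$. ∎

**Lemma B.3 (Bias from feedback).** *Under the assumptions of Theorem 3.1(ii), with probability at least $1-\delta/2$,*
$$\Big|\sum_t\langle\hat\xi_t,g_t\rangle\Big|\le\frac S8+C\big(Th^{2s}+k\log^2T\big).$$

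*Proof.* Write $g_t=\Theta\phi_t+r(X_t)$ as in Lemma B.2. We treat the two parts separately.

*Polynomial part.* Let $P_I$ be the orthogonal projection of $\mathcal W$ onto the span of the $m$ columns of $\Theta$ in block $I$. Put $z_t=P_{I(X_t)}\xi_t$. The projection $P_{I(X_t)}$ is predictable and has rank at most $m$. By (6), the $z_t$ are therefore martingale differences with $\mathbb E[\|z_t\|^2\mid\mathcal F_{t-1}]\le Bm$.

Forecasts only involve the current cell, so $P_{I(X_t)}\hat\xi_t=\hat z_t$. As $\Theta\phi_t$ lies in the range of $P_{I(X_t)}$,
$$\Big|\sum_t\langle\hat\xi_t,\Theta\phi_t\rangle\Big|=\Big|\sum_t\langle\hat z_t,\Theta\phi_t\rangle\Big|\le\frac1{16}\sum_t\|\Theta\phi_t\|^2+4\sum_t\|\hat z_t\|^2 .$$
We have $\sum_t\|\Theta\phi_t\|^2\le2S+2T\rho^2$. By Lemma B.1(ii) and Markov's inequality, with probability at least $1-\delta/4$ the right side is at most
$$\frac S8+\frac{T\rho^2}8+\frac{16Bmk\Lambda}{\delta}. \tag{9}$$

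*Remainder.* For each $x$, define
$$R_t(x)=\sum_{i\le t:\ I(X_i)=I(x)}\langle\xi_i,r(x)\rangle\,\phi_i .$$
Then $\langle\hat\xi_t,r(X_t)\rangle=\phi_t^\top V_t^{-1}R_{t-1}(X_t)$. Cauchy–Schwarz and $V_t\succeq V_{t-1}$ give
$$|\langle\hat\xi_t,r(X_t)\rangle|\le\sqrt{\gamma_t}\,\sup_x\|R_{t-1}(x)\|_{V_{t-1}^{-1}}. \tag{10}$$

For fixed $x$, the function $r(x)$ is deterministic. By (6), the increments of $R_t(x)/\rho$ satisfy the hypothesis of Lemma A.1 with $\Sigma_i=\mathbf 1\{I(X_i)=I(x)\}\,\phi_i\phi_i^\top$. Only one block is involved. Thus, with probability at least $1-\delta'$,
$$\|R_t(x)\|^2_{V_t^{-1}}\le\rho^2\big(\Lambda+2\log(1/\delta')\big)\qquad\text{for all }t\le T. \tag{11}$$

Divide every cell into $\lceil T^{1/(2\bar s)}\rceil^d$ equal cubes, and let $\mathcal N$ be the set of their centres. Since $K\le T^2$, we have $\log|\mathcal N|\le C\log T$. Apply (11) at every point of $\mathcal N$ with $\delta'=\delta/(4|\mathcal N|)$.

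Every $x$ shares its cell with some $x'\in\mathcal N$ satisfying $\|r(x)-r(x')\|_\infty\le\rho/\sqrt T$. For any scalars $c_i$, we have $\|\sum_{i\le t}c_i\phi_i\|^2_{V_t^{-1}}\le\sum_{i\le t}c_i^2$, because $V_t\succeq\sum_{i\le t}\phi_i\phi_i^\top$. It follows that
$$\|R_t(x)-R_t(x')\|^2_{V_t^{-1}}\le T\cdot\frac{4\rho^2}T=4\rho^2 .$$
So, with probability at least $1-\delta/4$, the supremum in (10) is at most $C\rho\sqrt{\log T}$ for all $t\le T$. By (7) and Cauchy–Schwarz,
$$\sum_t|\langle\hat\xi_t,r(X_t)\rangle|\le C\rho\sqrt{Tk\Lambda\log T}\le C\big(T\rho^2+k\log^2T\big).$$
Adding (9) completes the proof. ∎

## C Proofs of main theorems

### C.1 Proof of Theorem 3.1

The forecast is linear in the sequence, so
$$U=\sum_t\langle\hat g_t,g_t\rangle+\sum_t\langle\hat g_t,\xi_t\rangle+\sum_t\langle\hat\xi_t,g_t\rangle+\sum_t\langle\hat\xi_t,\xi_t\rangle=:U_1+U_2+U_3+U_4 .$$

The term $U_4$ is a sum of martingale differences. By (6), $\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le BD$. Hence (6) and Lemma B.1(ii) give
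$$\mathbb EU_4^2\le B\,\mathbb E\sum_t\|\hat\xi_t\|^2\le B^2kD\Lambda. \tag{12}$$
Under the null, $g=0$ and $U=U_4$. This proves (i).

For (ii), note that $\|g_t\|\le L$. Lemmas B.1(i) and B.2 then give, on every trajectory,
$$\mathcal E:=\sum_t\|g_t-\hat g_t\|^2\le C\big(Th^{2s}+k\log T\big).$$
Consequently,
$$U_1\ge S-\sqrt{S\mathcal E}\ge\frac{7S}8-2\mathcal E .$$

The term $U_2$ is the terminal value of a martingale whose predictable variation is at most $B\sum_t\|\hat g_t\|^2\le2B(S+\mathcal E)$. Apply Lemma A.2 to its negative, with $x=64B/\delta$ and $y=1/(16B)$. With probability at least $1-\delta/4$,
$$U_2\ge-\frac{S+\mathcal E}8-\frac{64B}\delta .$$

Lemma B.3 bounds $U_3$ with probability at least $1-\delta/2$. By (12) and Chebyshev's inequality, $U_4\ge-2B\sqrt{kD\Lambda/\delta}$ with probability at least $1-\delta/4$. Adding the four bounds gives
$$U\ge\frac{5S}8-C\Big(Th^{2s}+k\log^2T+\sqrt{kD\log T}\Big)$$
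with probability at least $1-\delta$. This implies (2). ∎

### C.2 Proof of Theorem 4.1

Under the null, Theorem 3.1(i) and Chebyshev's inequality show that each pair satisfies (3) with probability at most $\delta/M$. A union bound gives the first claim.

The projection onto $\mathcal W_{K'}$ acts separately on each cube. By rescaling, its constant $\kappa$ depends only on $\ell$ and $d'$. Moreover, $D\le CK'^{d'}$, and A2 with Taylor's theorem gives $\|f(x,\cdot)-\Pi f(x,\cdot)\|\le CK'^{-s'}$. For binary responses, $\kappa=1$, $D=2$ and this error is zero, and we take $K'=1$ below.

Write $\varepsilon=\varepsilon_T\le1$ and $\lambda=(a+\max\{a,b\})/4$. The definition of $\varepsilon_T$ says that
$$\varepsilon^{-\lambda}\log^2T=T\varepsilon .$$
Let $K$ and $K'$ be the largest powers of two not exceeding $\varepsilon^{-1/(2s)}$ and $\varepsilon^{-1/(2s')}$, respectively. Then
$$k\le\varepsilon^{-a/2}\le\varepsilon^{-\lambda},\qquad\sqrt{kK'^{d'}}\le\varepsilon^{-(a+b)/4}\le\varepsilon^{-\lambda}\le T .$$
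In particular, the test includes this pair. For this pair, the threshold in (3) and each error term in (2) are at most $CT\varepsilon$.

By Pythagoras' theorem, $S\ge T\Delta_T-CT\varepsilon$. Hence, with probability at least $1-\delta$, the statistic minus its threshold is at least $T\Delta_T/2-CT\varepsilon$. On this event the test rejects whenever $\Delta_T>2C\varepsilon$. ∎

### C.3 Proof of Theorem 4.2

Let $\mathbb P_0$ be the null law of the observations. Given a prior on admissible alternatives, let $\bar{\mathbb P}$ be the joint law of the alternative and the observations, and let $\mathbb P_1$ be its marginal on the observations. Every test satisfies
$$\mathrm{Risk}(\Psi,\varepsilon)\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-\bar{\mathbb P}(\Delta_T<\varepsilon). \tag{13}$$
In both parts we first choose a small constant $c_0>0$ and then take $T$ large. The other constants do not depend on $c_0$.

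**Part (i).** Let $\eta^2=c_0T^{-4/(4+a+b)}$. Let $K$ and $K'$ be the largest even integers not exceeding $(c_1/\eta)^{1/s}$ and $(c_1/\eta)^{1/s'}$. Put $k=K^d$ and $k'=K'^{d'}$.

Fix a nonzero smooth function $\omega$, compactly supported in $(0,1)^{d'}$, with $|\omega|\le1$ and $\int\omega=0$. Draw independent uniform signs $\sigma_{IJ}$ for the covariate cells $I\subset\{x_1\le1/2\}$ and the response cells $J\subset\{y_1\ge1/2\}$. Set
$$f_\sigma(x,y)=\eta\,\sigma_{IJ}\,\chi(\tilde x)\,\omega(\tilde y)\qquad\text{on }I\times J,$$
and $f_\sigma=0$ elsewhere. For large $T$ we have $\eta\le1/2$. By bump scaling, each $p=1+f_\sigma$ is then admissible.

*Separation.* Let $G$ be the union of the cores of the selected covariate cells. It has volume $2^{-d-1}$, and $\|f_\sigma(x,\cdot)\|^2=\eta^2\|\omega\|^2/2$ for $x\in G$. Since $p\ge1/2$, each $X_t$ lies in $G$ with probability at least $2^{-d-2}$, given the earlier covariates. The number of visits to $G$ therefore stochastically dominates a $\mathrm{Binomial}(T,2^{-d-2})$ variable. It follows that $\bar{\mathbb P}(\Delta_T<c\eta^2)\to0$ for a suitable $c>0$.

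*Indistinguishability.* For two sign arrays $\sigma,\tau$, put
$$w(x)=\langle f_\sigma(x,\cdot),f_\tau(x,\cdot)\rangle,\qquad\bar w=\int w(x)\,dx,$$
$$\Gamma_t=\big(1+f_\sigma(X_t,Y_t)\big)\big(1+f_\tau(X_t,Y_t)\big).$$
We claim that
$$\mathbb E_0\prod_t\Gamma_t\le(1+|\bar w|)^T .$$
If $j=0$, the factors are independent with mean $1+\bar w$, and the claim follows.

If $j\ge1$, then $w(X_{t+1})\ne0$ forces $Y_{t,1}<1/2$, and hence $\Gamma_t=1$. Therefore
$$\mathbb E_0\big[\Gamma_t\,\big(\alpha+\alpha'w(X_{t+1})\big)\mid X_t=x\big]=(\alpha+\alpha'\bar w)+\alpha\,w(x).$$
By backward induction, $\mathbb E_0[\prod_{i\ge t}\Gamma_i\mid X_t=x]$ has the form $\alpha+\alpha'w(x)$, with $\alpha=\alpha'=1$ at $t=T$. Each backward step multiplies $\max\{|\alpha|,|\alpha'|\}$ by at most $1+|\bar w|$. The final average over $X_1$ contributes one more such factor, which proves the claim.

Now draw $\sigma$ and $\tau$ independently from the prior. Then $W=T\bar w$ is a Rademacher sum with at most $kk'$ terms, each of size at most $T\eta^2/(kk')$. Its standard deviation $v$ satisfies
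$$v\le\frac{T\eta^2}{\sqrt{kk'}}\le CT\eta^{2+(a+b)/2}=Cc_0^{1+(a+b)/4}.$$
Using $e^{|W|}-1\le|W|e^{|W|}$, Cauchy–Schwarz and $\mathbb Ee^{2|W|}\le2e^{2v^2}$, we obtain
$$4\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le\mathbb E_0\Big(\frac{d\mathbb P_1}{d\mathbb P_0}\Big)^2-1\le\mathbb Ee^{|W|}-1\le\sqrt2\,v\,e^{v^2}.$$
For small $c_0$, the total variation distance is at most $\delta/2$. Now (13), with $\varepsilon=c\eta^2$, proves (i).

**Part (ii).** Let $\eta^2=c_0T^{-2/(2+a)}$, $K=\lfloor(c_1/\eta)^{1/s}\rfloor$ and $k=K^d$. As $T\to\infty$, both $k$ and $T/k$ tend to infinity. For large $T$,
$$T\eta^2/k\le Cc_0^{1+a/2}. \tag{14}$$

Let $\psi(y)=\cos(2\pi y_1)$, or $\psi(y)=2y-1$ for binary responses. In both cases $\int\psi\,d\nu=0$, $|\psi|\le1$ and $\|\psi\|^2\ge1/2$. Put $\mathbf e(z)=(\cos2\pi z,\sin2\pi z)^\top$.

Under the prior $\mu$, draw a vector $\theta_I$ uniformly from the unit circle, independently for each cell. Set
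$$f_\theta(x,y)=\eta\,\chi(\tilde x)\,\big(\theta_{I(x)}^\top\mathbf e(\tilde x_d)\big)\,\psi(y).$$
For large $T$, each $1+f_\theta$ is admissible. Indeed, A1 follows from bump scaling, while A2 and the density bounds hold because $\eta\to0$.

*The policy.* At time $t$, draw coordinates $j+1,\dots,d-1$ of $X_t$ uniformly. For the last coordinate, choose one of its $K$ intervals uniformly. Together with (4), these choices determine the cell $I_t$.

Next form the posterior
$$\mu_t(d\theta)\propto\prod_{i<t}\big(1+f_\theta(X_i,Y_i)\big)\,\mu(d\theta),$$
and let $\bar\theta_t=\int\theta_{I_t}\,\mu_t(d\theta)$. Set the last local coordinate of $X_t$ to the smallest $z_t\in[1/4,3/4]$ with $\bar\theta_t^\top\mathbf e(z_t)=0$. Such a point exists by continuity, since $\mathbf e(3/4)=-\mathbf e(1/4)$. This policy uses only past observations and independent randomness.

*Indistinguishability.* Under $\bar{\mathbb P}$, the law of $\theta$ given $X_t$ and the earlier observations is $\mu_t$. The corresponding conditional density of $Y_t$ is therefore
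$$1+\int f_\theta(X_t,\cdot)\,\mu_t(d\theta)=1 .$$
The same policy is used under the null. By induction on $t$, we conclude that $\mathbb P_1=\mathbb P_0$.

*Separation.* Let $n_I$ be the number of visits to the core of cell $I$. Let $H_I$ be the sum of $\mathbf e(z_t)\mathbf e(z_t)^\top$ over those visits. Then $\operatorname{tr}H_I=n_I$ and
$$T\Delta_T\ge\frac{\eta^2}2\sum_I\theta_I^\top H_I\theta_I. \tag{15}$$

Under $\mathbb P_0$, each $n_I$ is binomial with mean $\bar n=2^{1-d}T/k$. Call a cell *full* if $n_I\ge\bar n/2$, and let $F$ be the event that at least $k/2$ cells are full. By Chebyshev's inequality, a given cell fails to be full with probability at most $4/\bar n$. Markov's inequality then gives
$$\bar{\mathbb P}(F^c)=\mathbb P_0(F^c)\le8/\bar n\to0 .$$

Let $\varepsilon=2^{-d-6}\eta^2$ and $E=F\cap\{\Delta_T<\varepsilon\}$. We first bound the probability of $E$ under the product law $\mathbb Q=\mu\otimes\mathbb P_0$, where $\theta$ is independent of the observations.

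Condition on observations in $F$. In each full cell, the top eigenvalue of the $2\times2$ matrix $H_I$ is at least $\bar n/4$. The squared projection of $\theta_I$ on a top eigenvector is at least $1/2$ with probability $1/2$, independently across cells. When this happens, $\theta_I^\top H_I\theta_I\ge\bar n/8$.

By Hoeffding's inequality, this happens in at least $k/8$ cells, except with probability at most $e^{-k/16}$. In that case (15) gives $T\Delta_T\ge\eta^2k\bar n/128=T\varepsilon$. Hence
$$\mathbb Q(E)\le e^{-k/16}.$$

Finally, the chain rule for relative entropy and $\log(1+x)\le x$ give
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb Q)\le\bar{\mathbb E}\sum_t\|f_\theta(X_t,\cdot)\|^2\le T\eta^2 .$$
By (5) and (14),
$$\bar{\mathbb P}(E)\le\frac{16\,(T\eta^2+\log2)}k\le Cc_0^{1+a/2}+o(1).$$
For small $c_0$ and large $T$, we obtain $\bar{\mathbb P}(\Delta_T<\varepsilon)\le\bar{\mathbb P}(E)+\bar{\mathbb P}(F^c)\le\delta$. Since $\mathbb P_1=\mathbb P_0$, (13) proves (ii). ∎

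### C.4 Proof of Corollary 4.3

All upper bounds follow from Theorem 4.1 with $\delta=1/4$ and $\ell\ge\max\{s,s'\}-1$.

For the lower bounds, apply Theorem 4.2 with $\delta=1/4$. For general designs, take $j=0$, and use part (i) if $a\le b$ and part (ii) if $a>b$. For Markov chains, use part (i) with $j=d=d'=n$. For controlled chains, use part (ii) with $j=d'=n$ and $d=n+u$. ∎
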